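\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\uL}{\mathrm{L}}
\newcommand{\uR}{\mathrm{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Rank Estimation in the Third-Order Tensor-Train Format:
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main proposition of Vermeylen, Olikier, Absil, and Van Barel (2023) on stationary points of fixed-rank tensor-train approximation. It asserts that the gradient lies in a certain tangent cone, and that the ranks of two contractions of the gradient reveal the rank of the data. The second assertion is false as stated, even at the global minimizer of a $2\times2\times2$ problem. From one matrix identity, we derive the first assertion in full generality, the exact ranks of the two contractions, and a modified rank formula that is valid without exception. We also prove that the original formula holds for almost all data under a size condition that is necessary.
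\end{abstract}

\section{Introduction}
We study what a low-rank approximation of a tensor $A\in\R^{n_1\times n_2\times n_3}$ reveals about the rank of $A$. The approximation is a stationary point of
\begin{equation}\label{eq:problem}
\min_{X\in\cM_r} f(X),\qquad f(X):=\tfrac12\|X-A\|^2,
\end{equation}
where the norm is the Frobenius norm and $\cM_r$ consists of the tensors of tensor-train (TT) rank $r=(r_1,r_2)$, with $r_1,r_2\ge1$.

Reshaping a tensor $Y$ gives its unfoldings $Y^\uL\in\R^{n_1\times n_2n_3}$ and $Y^\uR\in\R^{n_1n_2\times n_3}$, and its \emph{TT-rank} is $(\rank Y^\uL,\rank Y^\uR)$. We write $\cM_{\le k}$ for the tensors whose TT-rank is at most $k$ in both components, and $\St(p,n)$ for the $n\times p$ matrices with orthonormal columns. Each $X\in\cM_r$ factors as
\begin{equation}\label{eq:ttd}
X=U\cdot S\cdot V^\top,\quad U\in\St(r_1,n_1),\ V\in\St(r_2,n_3),
\end{equation}
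where $S\in\R^{r_1\times n_2\times r_2}$ and a dot contracts adjacent indices \cite{Oseledets}. Throughout, $r'=(r_1',r_2')$ is the TT-rank of $A$, and
\begin{equation}\label{eq:EF}
\begin{gathered}
G:=\nabla f(X)=X-A,\\
E:=(G\cdot V)^\uL,\qquad F:=(U^\top\cdot G)^\uR .
\end{gathered}
\end{equation}

Vermeylen, Olikier, Absil, and Van Barel \cite{VOAV}, who denote $U,S,V^\top$ by $X_1',X_2,X_3''$, use sampled versions of $E$ and $F$ to choose the rank in tensor completion. Their main result \cite[Proposition~2]{VOAV} asserts that every stationary point of \eqref{eq:problem} satisfies
\begin{gather}
G\in T_X\cM_{\le r'},\label{eq:cone}\\
(\rank E,\rank F)=(r_1'-r_1,\;r_2'-r_2),\label{eq:claim}
\end{gather}
where $T_X$ denotes the tangent cone at $X$. Their argument uses Kutschan's parametrization of that cone \cite{Kutschan}, a change of its orthogonality conditions, a six-term splitting of the gradient, and a block computation with the projection onto the tangent space. The only other treatment we know is the extension to higher orders in \cite[Theorem~3.2, Proposition~3.3]{VV}, which also computes with that projection.

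This result cannot be proved as stated, because \eqref{eq:claim} is false. With $\circ$ the outer product, take
\begin{equation}\label{eq:small}
X=2\,e_1\circ e_1\circ e_1,\qquad A=X+e_2\circ e_2\circ e_2 .
\end{equation}
Then $r=(1,1)$, $r'=(2,2)$, and $X$ solves \eqref{eq:problem}, but $E=0$ and $F=0$; see Section~\ref{sec:examples}.

We give a short proof of what is true. Proposition~\ref{prop:main} establishes \eqref{eq:cone} with no added hypothesis, determines exactly when \eqref{eq:claim} holds, and recovers $r'$ from every stationary point by a modified formula. The argument is to multiply the identity $(A\cdot V)^\uL=US^\uL-E$ by $(S^\uL)^\top$ and compare column spaces. None of the four tools listed above is needed. Proposition~\ref{prop:generic} is a supplement with no counterpart in \cite{VOAV}. It shows that \eqref{eq:claim} holds for almost every $A$ if
\begin{equation}\label{eq:size}
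r_1'\le n_2r_2\quad\text{and}\quad r_2'\le n_2r_1 .
\end{equation}
Without \eqref{eq:size}, it holds for no $A$.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:lrtap} writes out stationarity, and Section~\ref{sec:cone} reduces \eqref{eq:cone} to two inclusions of subspaces. The two propositions are proved in Section~\ref{sec:rank}, and the counterexamples follow in Section~\ref{sec:examples}.

\section{Preliminaries}\label{sec:prelim}
The column space of a matrix $B$ is $\ran B$, and $P_U^\perp:=I-UU^\top$. To a tensor $Y$ we attach the subspaces
\[
\cL(Y):=\ran Y^\uL,\qquad \cR(Y):=\ran\,(Y^\uR)^\top,
\]
whose dimensions form its TT-rank. Three elementary facts will be needed.
\begin{itemize}
\item For matrices $B$ and $C$ of matching sizes,
\begin{equation}\label{eq:unfold}
(B\cdot Y\cdot C)^\uL=B\,Y^\uL\,(C\otimes I_{n_2}).
\end{equation}
In particular, $\cL(Y\cdot C)\subseteq\cL(Y)$.
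\item In \eqref{eq:ttd}, the matrix $X^\uL=US^\uL(V^\top\otimes I_{n_2})$ has rank $r_1$. Hence $\cL(X)=\ran U$, and $S^\uL$ has full row rank.
\item Swapping the first and third indices is an isometry. Up to the order of the columns, it exchanges $Y^\uL$ with $(Y^\uR)^\top$. It therefore exchanges the roles of $\cL,U,E,r_1,r_1'$ with those of $\cR,V,F^\top,r_2,r_2'$, and it preserves stationarity. We refer to this as \emph{symmetry}.
\end{itemize}

\section{Low-Rank Tensor Approximation}\label{sec:lrtap}
When nonempty, $\cM_r$ is a smooth embedded submanifold of $\R^{n_1\times n_2\times n_3}$, and its tangent space at \eqref{eq:ttd} consists of the tensors
\begin{equation}\label{eq:tangent}
\dot U\cdot S\cdot V^\top+U\cdot\dot S\cdot V^\top+U\cdot S\cdot\dot V^\top,
\end{equation}
where $\dot U,\dot S,\dot V$ are arbitrary and have the sizes of $U,S,V$ \cite{HRS,UV}. The point $X$ is \emph{stationary} if $G$ is orthogonal to this space. This is the hypothesis of \cite[Proposition~2]{VOAV}.

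The inner product of $G$ with \eqref{eq:tangent} is
\[
\langle E,\dot US^\uL\rangle+\langle E,U\dot S^\uL\rangle+\langle F,S^\uR\dot V^\top\rangle .
\]
Thus $X$ is stationary if and only if
\begin{equation}\label{eq:stat}
E\,(S^\uL)^\top=0,\qquad U^\top E=0,\qquad (S^\uR)^\top F=0 .
\end{equation}
These are the usual least-squares normal equations for the three factors; compare \cite{DDV} for the Tucker format.

\section{Tangent Cone}\label{sec:cone}
For $X\in\cM_{\le r'}$, the tangent cone $T_X\cM_{\le r'}$ consists of the limits of $(Y_j-X)/t_j$ with $Y_j\in\cM_{\le r'}$ and $t_j\downarrow0$. Only this definition is needed. Suppose that
\begin{equation}\label{eq:incl}
\cL(X)\subseteq\cL(A),\qquad \cR(X)\subseteq\cR(A).
\end{equation}
Every linear combination $Y$ of $X$ and $A$ then satisfies $\cL(Y)\subseteq\cL(A)$ and $\cR(Y)\subseteq\cR(A)$, and so belongs to $\cM_{\le r'}$. Taking $Y_j=X+t_jG$ shows that \eqref{eq:incl} implies \eqref{eq:cone}.

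\section{Rank Estimation}\label{sec:rank}
The corrected form of \cite[Proposition~2]{VOAV} is Proposition~\ref{prop:main}. All of its parts follow from one splitting of a column space.

\begin{lemma}\label{lem:split}
If $X$ is a stationary point of \eqref{eq:problem}, then
\[
\cL(A\cdot V)=\ran U\oplus\ran E .
\]
\end{lemma}
\begin{proof}
Put $N:=(A\cdot V)^\uL$. Since $A=X-G$, we have
\[
N=US^\uL-E,
\]
so $\ran N\subseteq\ran U+\ran E$. By \eqref{eq:stat},
\[
N(S^\uL)^\top=U\,S^\uL(S^\uL)^\top .
\]
As $S^\uL(S^\uL)^\top$ is invertible, $\ran N$ contains the columns of $U$, and hence also those of $E=US^\uL-N$. The sum is direct because $U^\top E=0$.
\end{proof}

\begin{proposition}\label{prop:main}
Let $A$ have TT-rank $r'$, and let $X=U\cdot S\cdot V^\top$ as in \eqref{eq:ttd} be any stationary point of \eqref{eq:problem}. Then $\nabla f(X)\in T_X\cM_{\le r'}$,
\begin{equation}\label{eq:exact}
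\begin{split}
\rank E&=\rank\,(A\cdot V)^\uL-r_1,\\
\rank F&=\rank\,(U^\top\cdot A)^\uR-r_2,
\end{split}
\end{equation}
and
\begin{equation}\label{eq:repair}
\begin{split}
\rank\big(P_U^\perp G^\uL\big)&=r_1'-r_1,\\
\rank\big(G^\uR P_V^\perp\big)&=r_2'-r_2 .
\end{split}
\end{equation}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:split} gives $\cL(X)=\ran U\subseteq\cL(A\cdot V)\subseteq\cL(A)$. With symmetry, this is \eqref{eq:incl}, which implies \eqref{eq:cone}. Taking dimensions in Lemma~\ref{lem:split} gives the first line of \eqref{eq:exact}. Finally, $P_U^\perp G^\uL=-P_U^\perp A^\uL$, and the restriction of $P_U^\perp$ to the $r_1'$-dimensional space $\cL(A)$ has the $r_1$-dimensional kernel $\ran U$. This gives the first line of \eqref{eq:repair}. The second lines follow by symmetry.
\end{proof}

The inclusions \eqref{eq:incl}, reproved here, are the substance of \cite[Lemma~1]{VOAV}. The dimension counts are instances of Wedderburn's classical rank reduction for matrices; see \cite{CFG}.

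By \eqref{eq:repair}, the conclusion drawn in \cite{VOAV}, that any stationary point reveals $r'$ through its gradient, survives once the contractions are replaced by projections. By \eqref{eq:exact}, the original formula \eqref{eq:claim} holds \emph{if and only if}
\begin{equation}\label{eq:iff}
\rank\,(A\cdot V)^\uL=r_1'\quad\text{and}\quad\rank\,(U^\top\cdot A)^\uR=r_2' .
\end{equation}
The matrix $(A\cdot V)^\uL$ has $n_2r_2$ columns, all in $\cL(A)$. So \eqref{eq:exact} and symmetry also give
\begin{equation}\label{eq:bound}
\begin{split}
\rank E&\le\min\{r_1',n_2r_2\}-r_1,\\
\rank F&\le\min\{r_2',n_2r_1\}-r_2 .
\end{split}
\end{equation}
Thus $E$ and $F$ never overestimate the missing rank, and \eqref{eq:size} is necessary for \eqref{eq:claim}.

We now show that \eqref{eq:bound} is almost always tight. Since $U$ and $V$ depend on $A$, it is not enough to fix them and choose $A$ generically. We count dimensions on the normal bundle instead, an idea taken from the Euclidean distance correspondence of \cite[Theorem~4.1]{DHOST}. Two textbook facts are used \cite[Chapter~6]{Lee}: the normal bundle of an embedded submanifold of $\R^d$ is a smooth manifold of dimension $d$, and a smooth map between manifolds of equal dimension sends null sets to null sets.

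\begin{proposition}\label{prop:generic}
Fix $U'\in\St(r_1',n_1)$ and $V'\in\St(r_2',n_3)$. There is a Lebesgue null set $\mathcal Z\subset\R^{r_1'\times n_2\times r_2'}$ with the following property. If $A=U'\cdot C\cdot V'^\top$ has TT-rank $r'$ and $C\notin\mathcal Z$, then both bounds in \eqref{eq:bound} are equalities, for every $r$ and every stationary point of \eqref{eq:problem}. For such $A$, \eqref{eq:claim} is therefore equivalent to \eqref{eq:size}.
\end{proposition}
\begin{proof}
Let $X$ be stationary. By \eqref{eq:incl}, $U=U'\hat U$ and $V=V'\hat V$, where $\hat U$ and $\hat V$ have orthonormal columns. Let $\hat E,\hat F$ be the matrices \eqref{eq:EF} for the data $C$ and the point $\hat X:=\hat U\cdot S\cdot\hat V^\top$. Then $E=U'\hat E$ and $F=\hat FV'^\top$. So the ranks are unchanged and, by \eqref{eq:stat}, $\hat X$ is stationary for $C$. We may thus assume that $(n_1,n_3)=r'$ and $A=C$.

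There are finitely many $r$, so by symmetry it suffices to treat $E$ for one of them. Put $m:=\min\{n_1,n_2r_2\}-r_1$. We assume $m\ge1$, since otherwise there is nothing to prove. In the normal bundle
\[
\mathcal N:=\{(X,G)\mid X\in\cM_r,\ G\perp T_X\cM_r\},
\]
let $\mathcal B$ be the subset on which $E=(G\cdot V)^\uL$ has rank less than $m$. It is well defined and closed in $\mathcal N$, because $E$ has the same rank as $(G\cdot VV^\top)^\uL$, and the projector $VV^\top$ onto $\cR(X)$ is continuous on $\cM_r$.

Fix $X$ and its factors. Both $\ker U^\top$ and $\ker S^\uL$ have dimension at least $m$. Choose orthonormal vectors $p_1,\dots,p_m$ in the former and $q_1,\dots,q_m$ in the latter, and define $K\in\R^{n_1\times n_2\times r_2}$ by $K^\uL=\sum_i p_iq_i^\top$. For $G=K\cdot V^\top$ we get $E=K^\uL$ and $F=0$. Hence \eqref{eq:stat} holds, $G$ is normal at $X$, and $\rank E=m$.

Some $m\times m$ minor of $E$ is therefore a nonzero polynomial in $G$ on the normal space at $X$. So $\mathcal B$ meets each fiber of $\mathcal N$ in a null set and, by Fubini's theorem in local trivializations, $\mathcal B$ is null in $\mathcal N$. As $\dim\mathcal N=n_1n_2n_3$, the image of $\mathcal B$ under $(X,G)\mapsto X-G$ is null in $\R^{n_1\times n_2\times n_3}$. This image is exactly the set of $A$ that have a stationary point in $\cM_r$ with $\rank E<m$.
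\end{proof}

\section{Examples}\label{sec:examples}
Two examples show that neither the exceptional set nor the size condition can be dropped. A third concerns the random data used in \cite{VOAV}.

First, let $1\le p<q\le\min\{n_1,n_2,n_3\}$ and $\sigma_1>\dots>\sigma_q>0$, and set
\[
A=\sum_{i=1}^{q}\sigma_i\,e_i\circ e_i\circ e_i,\qquad
X=\sum_{i=1}^{p}\sigma_i\,e_i\circ e_i\circ e_i .
\]
The smallest case is \eqref{eq:small}. Here $r=(p,p)$ and $r'=(q,q)$, and both $U$ and $V$ can be taken to have the columns $e_1,\dots,e_p$. The gradient involves only the $e_i$ with $i>p$, so $E=0$ and $F=0$. By \eqref{eq:stat}, $X$ is stationary. It is even the global minimizer, since $X^\uL$ is the truncated singular value decomposition of $A^\uL$. Yet \eqref{eq:claim} predicts that $E$ and $F$ have rank $q-p>0$. Condition \eqref{eq:size} holds in this example.

The faulty step in the proof of \cite[Proposition~2]{VOAV} is the assertion that, in the notation used there, $(A_2\cdot B_3^\top)^\uL$ has rank $r_1'$. This is the first half of \eqref{eq:iff}. It is inferred from the fact that $B_1^\top(A_2\cdot B_3^\top)^\uL$ has rank $r_1$, which gives only the lower bound $r_1$. The analogue of \eqref{eq:small} of order $d\ge4$ likewise contradicts \cite[Proposition~3.3]{VV} as stated in the preprint, because contracting the first index of the gradient with $e_1$ gives zero.

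Second, let $(n_1,n_2,n_3)=(3,2,3)$ and $r=(1,1)$. The tensors $A$ of TT-rank $(3,3)$ form a dense open set. Each has a nearest point in the closed set $\cM_{\le r}$. That point is nonzero, since keeping a single nonzero entry of $A$ already does better than $0$. It therefore lies in $\cM_r$ and is stationary. By \eqref{eq:bound}, $E$ and $F$ have rank at most $1$ there, whereas \eqref{eq:claim} predicts $2$.

Third, the experiments of \cite{VOAV} take $n_1=n_2=n_3=100$, $r=(2,2)$, and $r'=(6,6)$, which satisfy \eqref{eq:size}, and $A=A_1\cdot A_2\cdot A_3$ with independent Gaussian factors. Almost surely, $A$ has TT-rank $r'$, and QR factorizations give $A_1=U'R_1$ and $A_3=R_3V'^\top$ with $R_1$ and $R_3$ invertible. Given $A_1$ and $A_3$, the core $C=R_1\cdot A_2\cdot R_3$ has a density. By Proposition~\ref{prop:generic}, with probability one, \eqref{eq:claim} holds at every stationary point of the fully observed problem \eqref{eq:problem}.

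\section{Conclusion}
The splitting $\cL(A\cdot V)=\ran U\oplus\ran E$ yields the tangent-cone assertion of \cite[Proposition~2]{VOAV} and the true ranks of the contracted gradients, without a parametrization of the cone. The rank formula of that proposition is false in general. It holds exactly under \eqref{eq:iff}, which is the case for almost all data when \eqref{eq:size} is met, and its projected version \eqref{eq:repair} always holds. Like the original proposition, these results concern fully observed tensors, and we make no claim about rank estimation from a subset of the entries.

\end{document}
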